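# Optimal Off-Policy Prediction Bounds for Knowledge-Seeking Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orseau, Lattimore and Hutter proved that the off-policy prediction error of their agent KL-KSA tends to zero in expectation. We determine how small the sum of these errors over all time can be made. For KL-KSA we prove almost sure convergence without an entropy condition, but show that it can be arbitrarily slow. We then define an agent whose total error is finite for every countable class and every prior $w$. With $A$ actions and discount factor $\beta$, a total error of $O(w_\mu^{-s}\ln(1/w_\mu))$, for $s\in[0,1]$, can be guaranteed in all environments $\mu$ if and only if $s>\alpha:=\log_A(\beta A)$. For $N$ equally likely environments the minimax total error is of order $\ln N$, $\ln^2N$ or $N^\alpha(\ln N)^{1+\alpha}$, according as $\alpha$ is negative, zero or positive.

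**Keywords:** Universal artificial intelligence; exploration; off-policy prediction; Solomonoff induction; minimax rates.

## 1 Introduction

An agent that understands its world should be able to say what would happen under any course of action. For the actions it really takes, Bayesian prediction comes with a strong guarantee. If the true environment $\mu$ has prior weight $w_\mu$, then the expected Kullback-Leibler errors sum to at most $\ln(1/w_\mu)$ [Sol78, Hut05]. We ask what replaces this bound when, at every time-step, the agent is examined on the policy whose consequences it predicts worst.

Orseau, Lattimore and Hutter [OLH13] introduced KL-KSA, the agent that maximises expected information gain. Their main result (Theorem 7 there) is that its off-policy error converges to zero in expectation. Cohen, Catt and Hutter [CCH19] later proved almost sure off-policy convergence for their agent Inq, for each fixed look-ahead and a prior of finite entropy. Neither result gives a rate. In passive sequence prediction, Lattimore, Hutter and Sunehag [LHS13a] bounded the total expected information gain by $\mathrm{Ent}(w)/w_\mu$, which is infinite for the universal prior.

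Quantitative results are known for neighbouring problems. Sample-complexity bounds for $N$ general environments count the time-steps at which a reward-seeking agent misses a fixed accuracy, and are roughly linear in $N$ [LHS13b, LH14]. Chen, Mei and Bai [CMB22] study model estimation for all policies when the interaction can be restarted. Coverage conditions transfer prediction error between policies over a finite horizon [XFB+23, Suw26]. Our setting has one infinite history, no restarts and no coverage assumption.

We first strengthen the theorem of [OLH13] for KL-KSA itself, to almost sure convergence and an essentially sharp bound on the total error. This bound involves the entropy of the prior, because KL-KSA can be distracted indefinitely by information about false hypotheses. Our main result is that a different agent removes the entropy and attains the best possible exponent of $1/w_\mu$. When $\beta A<1$, it predicts the consequences of all policies within a constant factor of Solomonoff's on-policy bound. When $\beta A\ge1$, no agent can do so in general. For finite classes our upper and lower bounds agree up to constants, logarithms included.

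The new agent keeps one trace of importance weights per hypothesis. These are the follow-on traces of Sutton, Mahmood and White [SMW16]. Choosing one behaviour policy to serve many target policies is also an existing idea, used for instance to reduce variance [JHP24]. What we add is a rule that controls the traces with the optimal dependence on the prior. A different threshold between discounting and the number of actions appears in planning with a simulator [BM10].

Section 2 fixes notation. Section 3 analyses KL-KSA and the new agent. Section 4 states the optimality results for finite, arbitrary and universal classes. Section 5 constructs the examples behind the lower bounds, and Section 6 concludes.

## 2 Notation

**Environments and policies.** The action set $\mathcal A$ and observation set $\mathcal O$ are finite and contain $0$ and $1$. We put $A:=|\mathcal A|$ and write $h_{<t}=a_1o_1\dots a_{t-1}o_{t-1}$ for a history. An environment $\nu$ gives distributions $\nu(\cdot|ha)$ on $\mathcal O$, and a policy $\pi$ gives distributions $\pi(\cdot|h)$ on $\mathcal A$. Together they induce a measure $P^\pi_\nu$ with expectation $\mathbb E^\pi_\nu$. Conditioning on $h$ means that $\pi$ takes control after $h$.

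Drawing an action in advance for every history represents a stochastic policy as a random deterministic one, simultaneously for all environments [Kuh53].

**Bayesian mixture.** The class $\mathcal M$ is countable and has a positive prior $w$, scaled to sum to one. Repeated environments are allowed. We write $w_\nu(h)$ for the posterior, $\xi(o|ha):=\sum_\nu w_\nu(h)\nu(o|ha)$ for the mixture, and $\mathrm{Ent}(w):=\sum_\nu w_\nu\ln(1/w_\nu)$. The one-step error is
$$\ell^\nu_t:=\mathrm{KL}\big(\nu(\cdot|h_{<t}a_t)\,\|\,\xi(\cdot|h_{<t}a_t)\big).$$
Solomonoff's bound [Sol78, Hut05], applied with the posterior as prior, states that for every policy
$$\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\ell^\nu_k\,\Big|\,h_{<t}\Big]\le\ln\frac1{w_\nu(h_{<t})}.\tag{1}$$
We also use the standard fact that $1/w_\nu(h_{<t})$ is a supermartingale under $P^\pi_\nu$.

**Discounting.** A discount vector has entries $\gamma_t\in[0,1]$. We set $\Gamma_t:=\sum_{k\ge t}\gamma_k$ if $\gamma$ is summable and $\Gamma_t:=1$ if not, and assume $\Gamma_t>0$. For $s\in[0,1]$ let
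$$\kappa_s:=\sup_k\sum_{t=1}^k\frac{\gamma_k}{\Gamma_t}A^{(1-s)(k-t+1)}.$$
Geometric discounting means $\gamma_t=\beta^t$ with $0<\beta<1$. In that case we define $\alpha:=\log_A(\beta A)<1$, and
$$\kappa_s=\frac{(1-\beta)A^{1-s}}{1-A^{\alpha-s}}\qquad\text{for }s>\alpha.\tag{2}$$

If $\gamma$ is positive and summable and $\Gamma_t/\gamma_t$ is non-decreasing, then $\kappa_1\le1$. Indeed, the sums $c_k$ in the definition of $\kappa_1$ satisfy $c_1\le 1$ and $c_k=(\gamma_k/\gamma_{k-1})c_{k-1}+\gamma_k/\Gamma_k$, while the monotonicity says that $\gamma_k/\gamma_{k-1}+\gamma_k/\Gamma_k\le1$. This covers geometric discounting and $\gamma_t=t^{-g}$ with $g>1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and $\gamma$ and may change between lines.

## 3 Knowledge-Seeking Agents

**Off-policy error.** The following quantity measures how badly the mixture predicts the least understood continuation of the current history.

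**Definition 1.** *The off-policy error at time $t$, and the total error of a policy $\pi$, are*
$$\Delta^\mu_t:=\frac1{\Gamma_t}\sup_{\pi'}\mathbb E^{\pi'}_\mu\Big[\sum_{k\ge t}\gamma_k\ell^\mu_k\,\Big|\,h_{<t}\Big],\qquad L^\pi_\mu:=\mathbb E^\pi_\mu\sum_{t=1}^\infty\Delta^\mu_t .$$

The error $\Delta^\mu_t$ is a function of $h_{<t}$ and does not depend on the policy that produced this history. Hence the total error of a random deterministic policy is the average of the total errors of its realisations.

**Maximising information gain.** Let $D^\nu_t$ be a one-step distance between $\nu$ and $\xi$ with $0\le D^\nu_t\le\ell^\nu_t$. Following [OLH13], define
$$V^\pi(h_{<t}):=\sum_\nu w_\nu(h_{<t})\,\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma_kD^\nu_k\,\Big|\,h_{<t}\Big].$$
We say that $\pi^*$ exists if it maximises this value at the empty history and the maximum is finite. KL-KSA is the case $D=\ell$.

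Theorem 7 of [OLH13] states that $\mathbb E^{\pi^*}_\mu\Delta^\mu_t\to0$, where the error is measured with $D$ and has the weaker normalisation $1/\Gamma_{t-1}$. We begin by strengthening it. The last step of our proof follows the passive argument of [LHS13a].

**Theorem 2 (Almost sure off-policy prediction).** *Let $\mu\in\mathcal M$, let the prior and discount vector be arbitrary, and suppose $\pi^*$ exists. Measure errors with $D$ in place of $\ell$. Then $\Delta^\mu_t\to0$ both $P^{\pi^*}_\mu$-almost surely and in expectation. Moreover, if $\kappa_1<\infty$, then*
$$L^{\pi^*}_\mu\le\kappa_1\,\mathrm{Ent}(w)/w_\mu .$$

*Proof.* Draw $\theta\sim w$ and then a history from $P^{\pi^*}_\theta$, and let $\mathbb E$ be the joint expectation. Put
$$v_t:=\frac{V^{\pi^*}(h_{<t})}{\Gamma_t}=\frac1{\Gamma_t}\mathbb E\Big[\sum_{k\ge t}\gamma_kD^\theta_k\,\Big|\,h_{<t}\Big].$$
The policy $\pi^*$ is optimal after each history of positive probability, since otherwise changing it there would increase its finite value. Keeping only the term of $\mu$ in the value of a competing policy gives
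$$w_\mu(h_{<t})\Delta^\mu_t\le v_t,\qquad\text{and hence}\qquad\mathbb E^{\pi^*}_\mu\Delta^\mu_t\le\mathbb Ev_t/w_\mu .\tag{3}$$

We claim that there are integrable $U_t\downarrow0$ with $v_t\le\mathbb E[U_t|h_{<t}]$. For non-summable $\gamma$, take $U_t:=\sum_{k\ge t}\gamma_kD^\theta_k$. For summable $\gamma$, let $H$ denote Shannon entropy and put
$$X_k:=H(\xi(\cdot|h_{<k}a_k))-H(\theta(\cdot|h_{<k}a_k)).$$
Then $|X_k|\le\ln|\mathcal O|$, and $X_k$ and $\ell^\theta_k$ have the same conditional expectation given $h_{<k}a_k$. By (1), $\ell^\theta_k\to0$ almost surely. Pinsker's inequality and the uniform continuity of $H$ give $X_k\to0$. So $U_t:=\sup_{k\ge t}|X_k|$ proves the claim.

As in [BD62], $\mathbb E[U_t|h_{<t}]$ is a non-negative supermartingale whose mean tends to zero. Thus $v_t\to0$ in mean and almost surely, and in particular $P^{\pi^*}_\mu$-almost surely. The supermartingale $1/w_\mu(h_{<t})$ is almost surely bounded, so (3) gives both kinds of convergence. Finally, by (1),
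$$\sum_t\mathbb Ev_t\le\sum_k\mathbb E\ell^\theta_k\sum_{t\le k}\frac{\gamma_k}{\Gamma_t}\le\kappa_1\mathrm{Ent}(w).\qquad\blacksquare$$

The entropy cannot be removed. The next result is proved in Section 5, and $H(\lambda)$ denotes binary entropy.

**Proposition 3.** *Let discounting be geometric, let $\pi^*$ be KL-KSA and fix $\lambda\in(0,1)$.*

*(i) For every positive sequence $\delta_t\to0$ there are a class and prior with $w_\mu=\lambda$ such that $\Delta^\mu_t\ge\delta_t$ surely for all large $t$.*

*(ii) For every $E>H(\lambda)$ there is a sequence of finite classes with $w_\mu=\lambda$ along which $\mathrm{Ent}(w)\to E$ and $\liminf L^{\pi^*}_\mu\ge(1-\lambda)(E-H(\lambda))/\lambda$.*

**The balancing agent.** From now on $\gamma$ is positive and summable. Errors are measured with $\ell$, so our upper bounds also hold for every $D\le\ell$.

Each $\nu$ has a deterministic policy $\sigma_\nu$ that attains the supremum in $\Delta^\nu_t$ at all histories possible under $\nu$. To see this, let $\sigma_\nu$ choose a maximising action in the Bellman equation for $\Gamma_t\Delta^\nu_t$. After unrolling this equation up to time $n$, the remainder is at most
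$$\Big(\sup_{k\ge n}\gamma_k\Big)\,\mathbb E^{\sigma_\nu}_\nu\Big[\ln\frac1{w_\nu(h_{<n})}\,\Big|\,h_{<t}\Big]\le\Big(\sup_{k\ge n}\gamma_k\Big)\ln\frac1{w_\nu(h_{<t})}\longrightarrow0,$$
by (1), the supermartingale property and Jensen's inequality. On histories that $\nu$ rules out, let $\sigma_\nu$ play $0$.

We think of $\sigma_\nu$ as the experiment requested by $\nu$. Let $\mathcal M_t(a):=\{\nu:\sigma_\nu(h_{<t})=a\}$ be the set of hypotheses requesting action $a$. For $x:\mathcal M\to\mathbb R$ define
$$\|x\|:=\Big(\sum_\nu w_\nu|x(\nu)|^{1/s}\Big)^s,$$
read as the supremum norm when $s=0$. Then $\|1\|=1$ and $|x(\mu)|\le w_\mu^{-s}\|x\|$.

**Definition 4.** *The balancing agent $\pi=\pi_{s,b}$ has parameters $s\in[0,1]$ and $b\ge0$. Starting from $z_0:=0$ and $\gamma_0:=1$, it is given by*
$$u_t(\nu):=\frac{\gamma_t}{\gamma_{t-1}}z_{t-1}(\nu)+\frac{\gamma_t}{\Gamma_t},\qquad n_t(a):=\big\|(u_t+b)\mathbf 1_{\mathcal M_t(a)}\big\|,$$
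$$\pi(a|h_{<t}):=\frac{n_t(a)}{\sum_{a'}n_t(a')},\qquad z_t:=\frac{u_t\,\mathbf 1_{\mathcal M_t(a_t)}}{\pi(a_t|h_{<t})}.$$

The trace $z_t(\nu)$ is large when the agent has followed the experiment of $\nu$ along an unlikely sequence of actions. A large trace makes the agent more likely to continue that experiment.

**Learning.** We can now state the main result.

**Theorem 5 (Bounded off-policy error).** *The following hold for every countable class $\mathcal M$, every prior $w$ and every $\mu\in\mathcal M$.*

*(i) If $s\in[0,1]$ and $\kappa_s<\infty$, then $\pi=\pi_{s,0}$ satisfies*
$$L^\pi_\mu\le\kappa_s\,w_\mu^{-s}\ln\frac1{w_\mu}.$$

*(ii) Let discounting be geometric with $\alpha>0$. There are $b$ and $C$, depending only on $\beta$ and $A$, such that for $0<\varepsilon\le(1-\alpha)/2$ the policy $\pi=\pi_{\alpha+\varepsilon,b}$ satisfies*
$$L^\pi_\mu\le C\varepsilon^{-\alpha}\,w_\mu^{-\alpha-\varepsilon}\ln\frac1{w_\mu}.$$

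In particular the errors are almost surely summable. By (2), part (i) alone would give a factor of order $\varepsilon^{-1}$ in (ii). We shall see that $\varepsilon^{-\alpha}$ is the true order. The proof rests on a change of measure.

**Lemma 6.** *If a balancing agent $\pi$ surely satisfies $z_t(\mu)\le Z_\mu$ for all $t$, then for all $n$*
$$\mathbb E^\pi_\mu\Big[\sum_{t\ge n}\Delta^\mu_t\,\Big|\,h_{<n}\Big]\le Z_\mu\ln\frac1{w_\mu(h_{<n})}.$$

*Proof.* Let $\rho_j:=\mathbf 1[a_j=\sigma_\mu(h_{<j})]/\pi(a_j|h_{<j})$. Unrolling Definition 4 gives $z_k(\mu)=\sum_{t\le k}(\gamma_k/\Gamma_t)\rho_t\cdots\rho_k$. Writing $\mathbb E_n$ for $\mathbb E^\pi_\mu[\,\cdot\,|h_{<n}]$, we have
$$\mathbb E_n\sum_{t\ge n}\Delta^\mu_t\overset{(a)}=\mathbb E_n\sum_{t\ge n}\sum_{k\ge t}\frac{\gamma_k}{\Gamma_t}\rho_t\cdots\rho_k\,\ell^\mu_k\overset{(b)}\le\mathbb E_n\sum_{k\ge n}z_k(\mu)\ell^\mu_k\overset{(c)}\le Z_\mu\ln\frac1{w_\mu(h_{<n})}.$$
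Step (a) uses the optimality of $\sigma_\mu$ and changes measure from $\sigma_\mu$ to $\pi$. This is valid because $u_t(\mu)>0$, so $\pi$ always gives positive probability to the action of $\sigma_\mu$. Step (b) exchanges the sums and adds the non-negative terms with $t<n$. Step (c) is (1). $\blacksquare$

*Proof of Theorem 5.* For $b=0$, whichever action is drawn,
$$\|z_t\|\overset{(a)}=\frac{n_t(a_t)}{\pi(a_t|h_{<t})}=\sum_an_t(a)\overset{(b)}\le A^{1-s}\|u_t\|\overset{(c)}\le A^{1-s}\Big(\frac{\gamma_t}{\gamma_{t-1}}\|z_{t-1}\|+\frac{\gamma_t}{\Gamma_t}\Big).$$
Here (a) is Definition 4. Step (b) is Hölder's inequality together with $\sum_an_t(a)^{1/s}=\|u_t\|^{1/s}$; for $s=0$ it follows from $n_t(a)\le\|u_t\|$. Step (c) is the triangle inequality.

Unrolling gives $\|z_t\|\le\kappa_s$, so $z_t(\mu)\le\kappa_sw_\mu^{-s}$. Lemma 6 with $n=1$ proves (i). Part (ii) follows in the same way from the bound $\|z_t\|\le C\varepsilon^{-\alpha}$, which is Lemma 12 in the Appendix. $\blacksquare$

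**Deterministic policies.** Randomisation can be removed at the price of one logarithm. Write either bound of Theorem 5 as $Z_\mu\ln(1/w_\mu)$.

**Proposition 7.** *There is a deterministic policy $\pi'$ with $L^{\pi'}_\mu\le6Z_\mu(3+\ln(1/w_\mu))^2$ for all $\mu\in\mathcal M$.*

*Proof.* Represent the balancing agent as a random deterministic policy $\pi'$. For a given $\mu$, let $p:=\lceil\ln(1/w_\mu)\rceil+2$. By Jensen's inequality and Lemma 13 in the Appendix, the random variable $L^{\pi'}_\mu$ has $p$th moment at most $(2p^2Z_\mu)^p$. By Markov's inequality it exceeds $2ep^2Z_\mu$ with probability at most $e^{-p}\le e^{-2}w_\mu$. These probabilities sum to less than one over $\mathcal M$, so some realisation works for all $\mu$. $\blacksquare$

## 4 Choosing $\mathcal M$ and $w$

We now show that Theorem 5 is optimal. The lower bounds hold for all policies, including stochastic and incomputable ones, and are proved in Section 5.

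**Finite classes.** Define the minimax total error
$$R(N):=\sup_{|\mathcal M|=N}\ \inf_\pi\ \max_{\mu\in\mathcal M}L^\pi_\mu,$$
where $\mathcal M$ carries the uniform prior.

**Theorem 8 (Minimax rates).** *For all large $N$, $R(N)$ lies within constant factors of the rate in Table 1.*

**Table 1.** Minimax total error, and the parameter with which the balancing agent attains it.

| Discount | $R(N)$ | $s$ |
|---|---|---|
| $\beta^t$ with $\beta A<1$ | $\ln N$ | $0$ |
| $\beta^t$ with $\beta A=1$ | $\ln^2N$ | $1/\ln N$ |
| $\beta^t$ with $\beta A>1$ | $N^\alpha(\ln N)^{1+\alpha}$ | $\alpha+1/\ln N$ |
| $t^{-g}$ with $g>1$ | $N\ln N$ | $1$ |

*Proof of the upper bounds.* Use Theorem 5(ii) in the third row and Theorem 5(i) in the others. Note that $N^{1/\ln N}=e$, and that (2) gives $\kappa_s\le C/s$ when $\alpha=0$. $\blacksquare$

**Arbitrary priors.** The table identifies exactly which analogues of Solomonoff's bound are true off-policy.

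**Corollary 9.** *Let discounting be geometric and $s\in[0,1]$. The following are equivalent.*

*(a) For some constant $B$, every countable class and prior admit a policy with $L^\pi_\mu\le Bw_\mu^{-s}\ln(1/w_\mu)$ for all $\mu$.*

*(b) $\beta A^{1-s}<1$, that is, $s>\alpha$.*

*Proof.* If $s>\alpha$, apply Theorem 5(i) and (2). If $s\le\alpha$, then $\alpha\ge0$, and Theorem 8 gives $R(N)/(N^s\ln N)\to\infty$. $\blacksquare$

For uniform priors the exponent $\alpha$ is attained up to logarithms. For arbitrary priors this fails, because a good guarantee for a likely environment raises the exponent for the unlikely ones.

**Theorem 10 (The cost of unequal weights).** *Let discounting be geometric with $\alpha>0$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$ and infinitely many $N$, some finite class has the following property. It contains an environment $\mu$ of weight $1/3$ and $N$ environments $\nu_u$ of weight $1/(3N)$, and every policy satisfies*
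$$L^\pi_\mu\ge c\,\varepsilon^{-\alpha}\qquad\text{or}\qquad\max_uL^\pi_{\nu_u}\ge N^{\alpha+\varepsilon}.$$

Suppose a finite guarantee $L^\pi_\mu\le B(w_\mu)$ were available for all classes and priors. Choosing $\varepsilon$ with $c\varepsilon^{-\alpha}>B(1/3)$ shows that $B(w)=w^{-\alpha-o(1)}$ as $w\to0$ is impossible. Applying the theorem with $2\varepsilon$ shows that the factor $\varepsilon^{-\alpha}$ in Theorem 5(ii) has the optimal order.

**The universal class.** Let $\mathcal M$ consist of all computable environments, with $w_\nu$ proportional to $2^{-K(\nu)}$, where $K$ is prefix complexity. This prior has infinite entropy, so the bound on the total error in Theorem 2 is vacuous.

**Proposition 11.** *Let discounting be geometric and $s\in[0,1]$. If $s>\alpha$, then $\pi=\pi_{s,0}$ satisfies $L^\pi_\mu\le\kappa_sK(\mu)2^{sK(\mu)}\ln2$ for all computable $\mu$. If $s<\alpha$, then every policy has $\sup_\mu2^{-sK(\mu)}L^\pi_\mu=\infty$.*

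The first claim is Theorem 5(i), since $w_\mu\ge2^{-K(\mu)}$. The second is proved below.

## 5 Examples and Lower Bounds

**Distraction.** In the first example, one action keeps supplying information about false hypotheses, and KL-KSA prefers it to the action that would test $\mu$.

*Proof of Proposition 3.* Let $n$ be a random non-negative integer and $q_t:=\Pr(n\ge t)$. Put
$$G_t:=(1-\lambda)\ln2\sum_{k\ge t}\beta^{k-t}q_k,\qquad r_t:=1-e^{-G_t/\lambda}.$$
The class contains $\mu$, of weight $\lambda$. For each binary string $x$ it also contains $\nu_x$, of weight $(1-\lambda)\Pr(n=|x|)2^{-|x|}$, whenever this is positive.

As long as only action $0$ is played, $\mu$ outputs fair bits, and $\nu_x$ outputs $x$ followed by fair bits. If the first other action occurs at time $t$, then $\mu$ outputs $0$ and each $\nu_x$ outputs $1$ with probability $r_t$ and $0$ otherwise. All later observations are $0$.

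Under action $0$ the mixture predicts fair bits, and the posterior weights of $\mu$ and of each length $|x|$ stay constant. The information gain at time $t$ is therefore $(1-\lambda)q_t\ln2$. Playing $0$ forever from time $t$ has value $\beta^tG_t$.

Playing another action at time $t$ has value
$$\beta^t\big[\lambda\,\mathrm{KL}(\mathrm{Ber}(0)\|Q)+(1-\lambda)\mathrm{KL}(\mathrm{Ber}(r_t)\|Q)\big],$$
where $Q=\mathrm{Ber}((1-\lambda)r_t)$ is the unique minimiser of this expression. Substituting $\mathrm{Ber}(r_t)$ for $Q$ gives exactly $\beta^tG_t$. So KL-KSA strictly prefers action $0$ while $G_t>0$. The error on the untaken action shows that
$$\Delta^\mu_t\ge-(1-\beta)\ln\big(1-(1-\lambda)r_t\big)\ge(1-\beta)(1-\lambda)r_t.\tag{4}$$

For (i), take $q_t:=\min\{1,\sup_{k\ge t}\sqrt{\delta_k}\}$. The right side of (4) is at least $q_t$ times a positive constant depending on $\lambda$ and $\beta$, so it eventually exceeds $\delta_t$.

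For (ii), let $n=m$ with probability $q:=(E-H(\lambda))/((1-\lambda)m\ln2)$, and $n=0$ otherwise. As $m\to\infty$,
$$\mathrm{Ent}(w)=E+(1-\lambda)H(q)\to E,\qquad\sup_tG_t\to0,\qquad\sum_tG_t\to\frac{E-H(\lambda)}{1-\beta}.$$
Thus $r_t=(1-o(1))G_t/\lambda$ uniformly in $t$, and summing (4) completes the proof. $\blacksquare$

**Locks.** Environments that react only to a secret action sequence are a standard source of lower bounds. Fix a set $W\subseteq\mathcal A^m$ of *keys* and a set $\mathcal T\subseteq\{m,m+1,\dots\}$ of test times. A key $u$ is *tried* at $t\in\mathcal T$ if $a_{t-m+1}\dots a_t=u$. The environment $\nu_u$ outputs $1$ when $u$ is first tried, and $0$ at all other times. The environment $\nu_0$ always outputs $0$.

For a deterministic policy, consider the actions it takes when all observations are $0$. It takes the same actions in $\nu_u$ until $u$ is tried. We bound the average error over $u\in W$ along this sequence. Such bounds extend to stochastic policies by averaging.

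*Proof of the lower bounds in Theorem 8.* For the first row, let the $k$th environment output a single $1$ at time $k$, regardless of the actions, for $k=1,\dots,N$. Then $\sum_t\ell^\mu_t=\ln N$ and $\Delta^\mu_t\ge(1-\beta)\ell^\mu_t$.

For the other rows, take $|W|\le N/2$ and fill the class with copies of $\nu_0$. At most one key is tried at a time, so after observing only zeros the mixture gives a $1$ probability at most $2/N$. Put $\Lambda:=\ln(N/2)$. Since $\gamma$ is decreasing,
$$\Delta^{\nu_u}_t\ge\Lambda\gamma_k/\Gamma_t\quad\text{if $u$ is untried before time $t$ and can be tried by time $k$.}\tag{5}$$
In each construction below, (5) gives infinite total error for a key that is never tried. We may therefore assume that all keys are tried, and order them by their first trials.

*Case $\beta A=1$.* Take $m:=\lfloor\log_A(N/2)\rfloor$, $W:=\mathcal A^m$ and $\mathcal T:=\{m,2m,\dots\}$, so that time is divided into blocks of length $m$. For $1\le k\le m$, group the keys by their first $m-k$ letters. Each group has $A^k$ members.

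If $u$ is the $i$th key in its group, then in at least $i$ blocks the agent plays the first $m-k$ letters of $u$ while $u$ is untried. Each such occasion contributes at least $(1-\beta)\beta^{k-1}\Lambda$ by (5). Different values of $k$ concern different time-steps. The average total error is therefore at least
$$\sum_{k=1}^m\frac{A^k}2(1-\beta)\beta^{k-1}\Lambda\ge\frac{1-\beta}2\,m\Lambda\ge c\ln^2N.$$

*Case $\beta A>1$.* Here every key will always be within reach, but each trial will take $m$ steps. We use a classical non-overlapping code, going back to Gilbert and Levenshtein (see [Bla15]).

Let $m:=\lceil\log_A(N\ln N)\rceil+6$ and $j:=\lceil\log_A(2m)\rceil$. Consider the words $0^j1v1$ of length $m$ in which $v$ does not contain $0^j$. Two occurrences of such words cannot overlap, because each word contains $0^j$ only at its start and ends in $1$. By a union bound, at least half of all $v$ are admissible. For large $N$ the number of words is thus at least
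$$A^{m-j-2}/2\ge A^{m-3}/(4m)\ge N.$$

Let $W$ consist of $\lfloor N/2\rfloor$ of these words and let $\mathcal T:=\{m,m+1,\dots\}$. The $i$th key is tried no earlier than time $im$. Until then, (5) gives error at least $(1-\beta)\beta^{m-1}\Lambda$ at every step. Since $\beta^m=A^{m(\alpha-1)}\ge c(N\ln N)^{\alpha-1}$, the average total error is at least
$$\frac{m|W|}2(1-\beta)\beta^{m-1}\Lambda\ge cN^\alpha(\ln N)^{1+\alpha}.$$

*Case $\gamma_t=t^{-g}$.* Take $m:=\lfloor\log_A(N/2)\rfloor$, $W:=\mathcal A^m$ and $\mathcal T:=\{4m,8m,16m,\dots\}$. Suppose $u$ is untried before $T\in\mathcal T$. For each of the $T/4$ times $t\in(T/2,3T/4]$, (5) gives error at least $\Lambda\gamma_T/\Gamma_t\ge c\Lambda/T$. These intervals are disjoint, so the $i$th key has total error at least $ci\Lambda$. The average is at least $cN\ln N$. $\blacksquare$

*Proof of the lower bound in Proposition 11.* Take $W:=\mathcal A^m$ and $\mathcal T:=\{m,2m,\dots\}$, with $\xi$ now the universal mixture. Suppose $u$ is untried at the start $t$ of a block. Let $p$ be the probability that $\xi$ would give to a $1$ at the end of this block, if $u$ were played and all earlier observations were $0$. Then
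$$\Delta^{\nu_0}_t+\Delta^{\nu_u}_t\ge(1-\beta)\beta^{m-1}\Big(\ln\frac1{1-p}+\ln\frac1p\Big)\ge(1-\beta)\beta^{m-1}.$$
On average over $u$ this happens in at least $A^m/2$ blocks. So for every policy, one of these environments has total error at least $cA^{\alpha m}$. All of them have complexity at most $m\log_2A+O(\log m)$. Letting $m\to\infty$ proves the claim. $\blacksquare$

**Competing experiments.** In the last example, an agent typing a key passes increasingly informative opportunities to test $\mu$. If it completes many keys, it accumulates a large error in $\mu$.

*Proof of Theorem 10.* Let $j$ be the largest integer with $A^{-j}\ge2\varepsilon\ln A$, and put $\eta:=4A^{-j}$. For small $\varepsilon$ we have
$$j\ge2,\qquad(1+\eta)^j\le2,\qquad\beta^j/\eta=A^{\alpha j}/4\ge c\varepsilon^{-\alpha}.\tag{6}$$
For large $m$, let $W$ be the set of words in $\mathcal A^m$ not containing $0^j$, and let $N:=|W|$. Harris' inequality [Har60] states that decreasing events in independent binary variables are positively correlated. Applied to the indicators of the zeros in a uniformly random word, it gives
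$$N\ge A^m(1-A^{-j})^m.\tag{7}$$
In particular $N\to\infty$ with $m$. Put $x_i:=(1+\eta)^{i-m}/N$ for $1\le i\le m$.

Divide time into blocks of length $m$, with tests at their ends. The class contains $\nu_0$ and $\mu$, each of weight $1/3$, and the locks $\nu_u$ for $u\in W$, each of weight $1/(3N)$. If the actions within a block first complete a run $0^j$ at position $i$, then $\mu$ outputs $1$ there with probability $x_i$. All its other outputs are $0$.

Suppose only zeros have been observed. Then the posterior of $\mu$ is at most $1/2$, by comparison with $\nu_0$. When a run is first completed at position $i$, no other environment can output $1$, so $\xi$ gives $1$ a probability $y\le x_i/2$. The one-step error there satisfies
$$\ell^\mu\ge x_i\ln\frac{x_i}y-x_i+y\ge\Big(\ln2-\frac12\Big)x_i\ge\frac{x_i}6.\tag{8}$$

Fix a deterministic policy and its actions on all-zero observations. Let $\tau_n$ be the position at which block $n$ first completes a run, with $\tau_n:=m$ if there is none. From any position $i\le\tau_n-j+1$, playing zeros would complete the block's first run within $j$ steps, at a position at least $i$. By (8) and (6), if no $1$ precedes block $n$, its contribution to $\sum_t\Delta^\mu_t$ is at least
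$$\frac{(1-\beta)\beta^j}6\sum_{i=1}^{\tau_n-j+1}x_i=\frac{(1-\beta)\beta^j}{6\eta}\,(x_{\tau_n-j+2}-x_1)\ge c\varepsilon^{-\alpha}\max\Big\{0,\frac{x_{\tau_n}}2-x_1\Big\}.$$
Under $\mu$, the probability that no $1$ precedes block $n$ is at least $S_n:=\prod_{k<n}(1-x_{\tau_k})$. Let $T:=\lfloor1/(10x_1)\rfloor$. Since $\sum_{n\le T}S_nx_{\tau_n}=1-S_{T+1}$, we obtain
$$L^\pi_\mu\ge c\varepsilon^{-\alpha}\Big(\frac{1-S_{T+1}}2-\frac1{10}\Big).\tag{9}$$

Suppose first that at least $N/2$ of the first $T$ blocks spell keys. Each such block has $x_{\tau_n}=1/N$, so $S_{T+1}\le e^{-1/2}$. The bracket in (9) then exceeds $0.09$, and $L^\pi_\mu\ge c\varepsilon^{-\alpha}$.

Otherwise at least half of the keys stay untried for $T$ blocks. Trying such a key $u$ would give a one-step error in $\nu_u$ of at least $\ln(N+1)\ge1$. Hence
$$\frac1N\sum_uL^\pi_{\nu_u}\overset{(a)}\ge cN\beta^m(1+\eta)^m\overset{(b)}\ge cN^\alpha\big((1-A^{-j})(1+\eta)\big)^m\overset{(c)}\ge cN^\alpha e^{mA^{-j}}\overset{(d)}\ge cN^{\alpha+2\varepsilon}.$$
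Step (a) counts the error at the start of each block and inserts the value of $T$. Step (b) uses $N\beta^m=N^\alpha(NA^{-m})^{1-\alpha}$ and (7). Step (c) uses $(1-x)(1+4x)\ge1+2x\ge e^x$ for $0\le x\le1/4$. Step (d) uses the choice of $j$ and $N\le A^m$.

For a random deterministic policy, one of the two cases has probability at least $1/2$, which only halves the constants. For large $m$ the factor $N^\varepsilon$ absorbs the constant in the second case. $\blacksquare$

## 6 Conclusion

The off-policy convergence theorem of [OLH13] can be strengthened to a finite bound on the total error, valid for every countable class and prior. The optimal exponent of $1/w_\mu$ under geometric discounting is $\max\{0,\log_A(\beta A)\}$, understood as an infimum. KL-KSA converges almost surely, but its total error has no bound in terms of $w_\mu$ alone, so a change of agent is necessary.

The balancing agent needs a summable discount vector. It does not maximise information gain, and we do not claim that it shares the trap avoidance of KL-KSA. The minimax rates concern predictions made by the Bayesian mixture, and other predictors might change the logarithmic factors. We also leave open whether, in the critical case $\beta A=1$, a bound polylogarithmic in $1/w_\mu$ is possible for arbitrary priors.

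## A Technical Results

**Lemma 12.** *Let discounting be geometric with $\alpha>0$. Put $p_0:=(\beta+1/A)/2$, $r:=(1-\beta)/(\beta-p_0)$ and $b:=p_0r$. If $s=\alpha+\varepsilon$ with $0<\varepsilon\le(1-\alpha)/2$, then $\pi_{s,b}$ surely satisfies $\|z_t\|\le C\varepsilon^{-\alpha}$ for all $t$.*

*Proof.* Note that $1/A<p_0<\beta$. Let $q:=1/s$, $y_t:=z_t+r$ and $Y_t:=\|y_t\|$. Since $u_t=\beta z_{t-1}+1-\beta$, the choice of constants gives $u_t+b=\beta y_{t-1}$. Write $p(a):=\pi(a|h_{<t})$ and $|p|_q:=(\sum_ap(a)^q)^{1/q}$. Then
$$y_t=\begin{cases}\dfrac{\beta y_{t-1}}{p(a_t)}+r\Big(1-\dfrac{p_0}{p(a_t)}\Big)&\text{on }\mathcal M_t(a_t),\\[2mm] r&\text{elsewhere.}\end{cases}\tag{10}$$
Because $\sum_an_t(a)^q=(\beta Y_{t-1})^q$, we also have
$$\Big\|\frac{\beta y_{t-1}\mathbf 1_{\mathcal M_t(a_t)}}{p(a_t)}\Big\|=\sum_an_t(a)=\frac{\beta Y_{t-1}}{|p|_q}.\tag{11}$$

Hölder's inequality gives $|p|_q\ge A^{s-1}$, with equality only for uniform $p$. The set of pairs $(p,s)$ with $\max_ap(a)\ge p_0$ and $s\in[\alpha,(1+\alpha)/2]$ is compact and contains no uniform $p$. So on this set $|p|_q\ge(1+\delta)A^{s-1}$, for some $\delta>0$ depending only on $\beta$ and $A$. Recall that $\beta A^{1-s}=A^{-\varepsilon}$.

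If $p(a_t)\le p_0$, the second summand in the first line of (10) is non-positive. Adding the $q$th powers over the two disjoint parts of $\mathcal M$ and using (11) gives
$$Y_t^q\le A^{-\varepsilon q}\,Y_{t-1}^q+r^q.$$
If $p(a_t)>p_0$, then (10), (11) and the triangle inequality give
$$Y_t\le\frac{Y_{t-1}}{1+\delta}+r.$$
Since $Y_0=r$, induction shows that $Y_t$ never exceeds the larger of the two fixed points:
$$Y_t\le r\max\Big\{(1-A^{-\varepsilon q})^{-s},\ \frac{1+\delta}\delta\Big\}.$$
Finally, $1-A^{-\varepsilon q}\ge1-2^{-\varepsilon}\ge\varepsilon/2$ and $(2/\varepsilon)^{\alpha+\varepsilon}\le3\varepsilon^{-\alpha}$. The result follows from $\|z_t\|\le Y_t$. $\blacksquare$

The next lemma uses the classical argument of Garsia [Gar73]. A comparable concentration bound for on-policy errors is proved in [LHS13a].

**Lemma 13.** *Under the assumption of Lemma 6, every integer $p\ge2$ satisfies*
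$$\Big(\mathbb E^\pi_\mu\Big[\Big(\sum_t\Delta^\mu_t\Big)^p\Big]\Big)^{1/p}\le pZ_\mu\Big(\ln\frac1{w_\mu}+p\Big).$$

*Proof.* Write $\mathbb E$ for $\mathbb E^\pi_\mu$. Let $S_n:=\sum_{t\le n}\Delta^\mu_t$, which is a function of $h_{<n}$ and takes finitely many values. Let $X:=\sup_n\ln(1/w_\mu(h_{<n}))$. For finite $T$,
$$\mathbb ES_T^p\overset{(a)}\le p\,\mathbb E\sum_{n\le T}\big(S_n^{p-1}-S_{n-1}^{p-1}\big)\sum_{t=n}^T\Delta^\mu_t\overset{(b)}\le pZ_\mu\,\mathbb E\big[XS_T^{p-1}\big]\overset{(c)}\le pZ_\mu(\mathbb EX^p)^{1/p}(\mathbb ES_T^p)^{1-1/p}.$$
Step (a) uses $S_t^p-S_{t-1}^p\le pS_t^{p-1}\Delta^\mu_t$ and summation by parts. Step (b) conditions the $n$th term on $h_{<n}$ and applies Lemma 6. Step (c) is Hölder's inequality.

The maximal inequality for the non-negative supermartingale $1/w_\mu(h_{<n})$ gives $P^\pi_\mu(X>\ln(1/w_\mu)+x)\le e^{-x}$ for $x\ge0$. Therefore
$$(\mathbb EX^p)^{1/p}\le\ln(1/w_\mu)+(p!)^{1/p}\le\ln(1/w_\mu)+p.$$
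Rearranging and letting $T\to\infty$ completes the proof. $\blacksquare$
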